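# A NEARLY CUBIC LOWER BOUND FOR THE AUXILIARY GRAPHS OF THE "INDEPENDENT ASSIGNMENT" ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For general matroids on $n$ vertices and of rank at most $r$, the algorithm of Iri and Tomizawa builds its auxiliary graphs with $O(nr^2)$ independence tests. For $c\log n\le r\le n/2$, where $c$ is a constant, we construct matroids for which $\Omega(nr^2/\log n)$ entries of these graphs can be prescribed at will. As many tests are needed to find the gap between the best and the second-best solution of every cardinality. For the optimal weights of all cardinalities, the algorithm is optimal within a constant factor in its number of auxiliary graphs, and within a factor $O(\log n)$ in its number of fundamental circuits.

## Introduction

Iri and Tomizawa [1] solved the independent assignment problem, a form of weighted matroid intersection (see also Lawler [2]), by passing through an optimal solution of each cardinality. At each stage they form an auxiliary graph, which records all possible single exchanges. Their Lemma 3 shows that one exchange determines some entries of the new graph and leaves the others open, and their Remark 1 estimates the cost of updating for matrices and for graphs. We ask how much of this repeated work can be saved.

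For a single optimum, much of it can. With integer weights bounded by $W$, Tu [3] uses $\tilde O(nr^{3/4}\log W)$ rank queries, and Ene and Nguyen [4] use an expected $\tilde O(nr\log W)$ independence queries. Watanabe [5] tests an unweighted optimum for uniqueness with an expected $\tilde O(n\sqrt r)$ independence queries. The published lower bounds known to us are far smaller. They are $(\log_2 3)n-o(n)$, by Harvey [6], and $\Omega(n\log n)$, by Blikstad, Mukhopadhyay, Nanongkai and Tu [7], both for deterministic algorithms.

We shall show that little can be saved when all cardinalities are considered.

First, the auxiliary graphs determine the gap between the best and the second-best solution of each cardinality, the quantity on which ranking methods rest [8]. For $c\log n\le r\le n/2$, computing these gaps requires $\Omega(nr^2/\log n)$ independence queries, even with randomization (Theorem 2). For $r=\Theta(n)$ this is a nearly cubic bound, although the output consists of only $O(n)$ numbers. Rebuilding every auxiliary graph from scratch is thus optimal up to a logarithm.

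Secondly, for $22\le r\le n/2$, the optimal weights alone require $\Omega(r)$ auxiliary graphs, or $\Omega(nr/\log n)$ fundamental circuits, even for transversal matroids (Theorem 3).

Thirdly, we measure the freedom left by Lemma 3 of [1]. For $\log^3 n\le r\le n/2$, the greatest amount of information in the incidence functions met during $r$ single exchanges lies between $\Omega(nr^2/\log n)$ and $O(nr^2(\log\log n)^2/\log n)$ bits (Theorem 4). For matrices over a fixed field it is only $O(nr\log r)$ bits (Theorem 5).

We claim no new lower bound for a single optimum.

The main tool is a matroid with prescribed incidence functions at many nearby bases (Theorem 1). Its use of uncrossing and truncation is related to a construction of Balcan and Harvey [9]. The passage from communication to matroid queries follows [6], [7]. Switching vertices on and off by pendant paths resembles reductions for incremental matching [10]. In §7 we adapt the sampling argument for matroids [11] and the zero-pattern method of Rónyai, Babai and Ganapathy [12], which Nelson [13] used to count representable matroids.

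## 1. Preliminaries

We write $\rho$ for rank and $\mathrm{cl}$ for closure, and take logarithms to base 2. Let $I$ be independent, $u\in I$ and $v\in\mathrm{cl}(I)-I$. The *incidence function* $D(u,v|I)$ of [1] equals 1 if $I-u+v$ is independent, and 0 otherwise. The set $\mathrm{cl}(I)$ together with $D(\cdot,\cdot|I)$ will be called the *table* of $I$.

We use the following known facts. For (I) to (IV) see [14].

(I) An integer-valued, nondecreasing, submodular set function with $0\le\rho(X)\le|X|$ is the rank function of a matroid.

(II) If $C,C'$ are circuits, $z\in C\cap C'$ and $u\in C'-C$, then some circuit in $(C\cup C')-z$ contains $u$.

(III) The complement of a union of circuits is a flat of the dual matroid.

(IV) In a bipartite graph presenting a transversal matroid, a circuit $C$ has exactly $|C|-1$ neighbours.

(V) Let $B$ be a common independent set of two matroids, of least weight for its cardinality. For $a\in B$ and $b\notin B$, draw $a\to b$ if $B-a+b$ is independent in the first matroid, and $b\to a$ if it is independent in the second. Give a directed cycle $C$ the length $w(C-B)-w(C\cap B)$. Then no cycle has negative length. For any common independent set $B'$ with $|B'|=|B|$, the set $B\triangle B'$ can be partitioned into cycles. If $C$ has the fewest elements among the shortest cycles, then $B\triangle C$ is a common independent set [15, Corollary 39.12a, Lemma 41.5α, Theorem 41.5].

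(VI) Two parties each hold a string of $m$ bits. To decide with error at most $1/3$ whether the strings have a 1 in a common position, they must exchange $\Omega(m)$ bits, even with shared randomness [16], [17].

## 2. The Two Problems and the Cost of the Algorithm

An instance consists of a bipartite graph $G(V_1,V_2;A)$, nonnegative arc weights $w$, and matroids $M_1,M_2$ on $V_1,V_2$. We assume that $|V_1|+|V_2|\le n$ and that both ranks are at most $r$. A matching is *independent* if its ends in $V_i$ are independent in $M_i$ for $i=1,2$.

Let $\mu_k$ be the least weight of an independent matching of cardinality $k$. Let $\mu_k+\gamma_k$ be the second least weight, counted with multiplicity, with $\gamma_k=\infty$ if there is only one such matching. The *weight problem* asks for all the $\mu_k$, and the *gap problem* for all the $\gamma_k$.

The graph and the weights are known. Each matroid is examined through queries on sets $X$:

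- An *independence query* tells whether $X$ is independent.
- A *rank query* returns $\rho(X)$.
- A *circuit query* tells whether $X$ contains no circuit, one circuit or several, and returns the circuit if there is exactly one.
- A *table query* tells whether $X$ is independent and, if so, returns its table.

Algorithms may be adaptive and randomized, with error at most $1/3$. We count queries in the worst case.

We also consider two parties, each of whom knows one matroid. They can simulate a query algorithm by sending each other the answers. Hence, if $m$ bits must be exchanged and each answer can be sent in $b$ bits, at least $m/b$ queries are needed.

**Lemma 1.** Both problems can be solved with $O(r)$ table queries, with $O(nr)$ circuit queries, or with $O(nr^2)$ independence queries.

*Proof:* The algorithm of [1] finds an optimal matching $B^{(k)}$ of each feasible cardinality $k$ ([1], Theorems 2 to 4). It uses only the tables of the two sets of ends of each $B^{(k)}$. One table costs $O(n)$ circuit queries or $O(nr)$ independence queries.

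Define two matroids on $A$, calling a set of arcs independent in the $i$-th if its ends in $V_i$ are distinct and independent. The tables determine the digraph of (V) for $B^{(k)}$. By (V), $\gamma_k$ is the length of a shortest cycle in it. ∎

The graphs in our lower bounds are disjoint unions of paths, and so have fewer than $n$ arcs. Through the two matroids on $A$, the bounds therefore apply also to weighted matroid intersection on $n$ elements.

## 3. Matroids with Prescribed Incidence Functions

Let $s,T$ be positive integers and write $[T]=\{1,\dots,T\}$. Take disjoint sets $S,Z,K_1,\dots,K_T$ with $|K_x|=3s$. Let $E$ be their union, and put $R=|S|+3s$.

Given an array $a:[T]\times S\times Z\to\{0,1\}$, we want its $x$-th layer to appear in the table of $K_x\cup S$. The intended circuits and hyperplanes are

$$
\begin{aligned}
C(x,z)&=K_x\cup\{z\}\cup\{u\in S\mid a(x,u,z)=1\},\\
H(x,u)&=K_x\cup(S-u)\cup\{z\in Z\mid a(x,u,z)=0\}.
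\end{aligned}\tag{3.1}
$$

For $\alpha\subseteq[T]\times Z$, let $C(\alpha)$ be the union of the corresponding sets $C(x,z)$. For $\beta\subseteq[T]\times S$, let $H(\beta)$ be the intersection of the corresponding sets $H(x,u)$. In particular, $C(\emptyset)=\emptyset$ and $H(\emptyset)=E$. We call $x$ the *layer* of a pair $(x,z)$ or $(x,u)$.

**Definition 1.** The array is *scattered* if

$$
|\alpha|\ge s\ \Rightarrow\ |S-C(\alpha)|<s,\qquad
|\beta|\ge s\ \Rightarrow\ |Z\cap H(\beta)|<s.\tag{3.2}
$$

Equivalently, it has no $s\times s$ zero submatrix when read as a $([T]\times Z)\times S$ matrix or as a $([T]\times S)\times Z$ matrix.

Fix a scattered array. Consider the pairs $(F,f)$ of the following two kinds:

$$
\big(C(\alpha),\,|C(\alpha)|-|\alpha|\big)\quad(|\alpha|<s),\qquad
\big(H(\beta),\,R-|\beta|\big)\quad(|\beta|<s).\tag{3.3}
$$

Define

$$\rho(X)=\min_{(F,f)}\big(f+|X-F|\big).\tag{3.4}$$

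Every $f$ is nonnegative, and $(\emptyset,0)$ and $(E,R)$ are among the pairs. Thus $0\le\rho(X)\le\min\{|X|,R\}$. Also $\rho(X)\le\rho(X')+|X-X'|$ for all $X,X'$, so that $\rho$ is nondecreasing.

If $U\subseteq S$, $Y\subseteq Z$ and $a(x,\cdot,\cdot)$ vanishes on $U\times Y$, we call

$$W_x(U,Y)=K_x\cup(S-U)\cup Y$$

a *block* of layer $x$. Its cardinality is $R-|U|+|Y|$. If $\alpha$ is nonempty and lies in one layer, then $C(\alpha)$ is a block with $|Y|=|\alpha|$. If $\beta$ is nonempty and lies in one layer, then $H(\beta)$ is a block with $|U|=|\beta|$.

**Lemma 2.** We have

$$\rho(W_x(U,Y))\le R-|U|\quad\text{for every block},\tag{3.5}$$

$$\rho(C(\alpha))\le|C(\alpha)|-|\alpha|\quad\text{if }|\alpha|\le2s,\tag{3.6}$$

$$\rho(H(\beta))\le R-|\beta|\quad\text{if }|\beta|\le2s.\tag{3.7}$$

*Proof:* Put $W=W_x(U,Y)$, so that

$$C(\{x\}\times Y)\subseteq W\subseteq H(\{x\}\times U).$$

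If $|U|<s$, the right inclusion gives (3.5). Otherwise $|Y|<s$ by (3.2), and the left inclusion gives $\rho(W)\le|W|-|Y|=R-|U|$.

For collections of fewer than $s$ members, (3.6) and (3.7) hold by definition. For collections in one layer they follow from (3.5). In the remaining case, $C(\alpha)$ contains two of the sets $K_x$, and $H(\beta)$ meets none of them. Then (3.2) gives

$$|C(\alpha)|\ge6s+|S|-s=R+2s,\qquad |H(\beta)|\le|S|+s=R-2s.$$

Both claims now follow from $\rho(X)\le\min\{|X|,R\}$. ∎

**Lemma 3.** Any two pairs $(F,f),(F',f')$ in (3.3) satisfy

$$\rho(F\cup F')+\rho(F\cap F')\le f+f'.\tag{3.8}$$

*Proof:*

⟨1: $F=C(\alpha)$, $F'=C(\alpha')$⟩ By (3.6),

$$\rho(F\cup F')\le|F\cup F'|-|\alpha\cup\alpha'|.$$

Since $F\cap F'\supseteq C(\alpha\cap\alpha')$, (3.4) gives

$$\rho(F\cap F')\le|F\cap F'|-|\alpha\cap\alpha'|.$$

The sum of these inequalities is (3.8).

⟨2: $F=H(\beta)$, $F'=H(\beta')$⟩ By (3.7), $\rho(F\cap F')\le R-|\beta\cup\beta'|$. Since $F\cup F'\subseteq H(\beta\cap\beta')$, we have $\rho(F\cup F')\le R-|\beta\cap\beta'|$. Again the sum is (3.8).

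⟨3: $F=C(\alpha)$, $F'=H(\beta)$⟩ If $\alpha$ or $\beta$ is empty, then $F\subseteq F'$ and (3.8) is immediate. Assume that neither is empty.

Suppose that some layer $x$ occurring in $\alpha$ differs from some layer occurring in $\beta$. Then $K_x\subseteq F-F'$, and hence

$$\rho(F\cup F')+\rho(F\cap F')\le R+|F|-3s\le R-|\beta|+|F|-|\alpha|=f+f'.$$

Otherwise $F=W_x(U,Y)$ and $F'=W_x(U',Y')$ are blocks of one layer, with $f=R-|U|$ and $f'=R-|U'|$. Their union is the block $W_x(U\cap U',Y\cup Y')$, and their intersection is the block $W_x(U\cup U',Y\cap Y')$. Now (3.5) gives (3.8). ∎

**Theorem 1.** For every scattered array $a$, the function (3.4) is the rank function of a matroid $N(a)$ of rank $R$. For every set $J$ of $3s$ elements of $K_1\cup\dots\cup K_T$, the set $J\cup S$ is a base. Moreover,

$$D(u,z|K_x\cup S)=a(x,u,z)\qquad(x\in[T],\ u\in S,\ z\in Z).\tag{3.9}$$

*Proof:* Let $(F,f)$ and $(F',f')$ attain the minimum (3.4) for $X$ and $X'$. Checking each element separately, we have

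$$|X-F|+|X'-F'|\ge|(X\cup X')-(F\cup F')|+|(X\cap X')-(F\cap F')|.$$

Together with (3.8), this yields $\rho(X)+\rho(X')\ge\rho(X\cup X')+\rho(X\cap X')$. By (I), $\rho$ is a rank function.

By (3.4), a set $X$ of cardinality $R$ is independent if and only if

$$|C(\alpha)-X|\ge|\alpha|,\qquad |X-H(\beta)|\ge|\beta|\qquad\text{whenever }|\alpha|,|\beta|<s.\tag{3.10}$$

Take $X=J\cup S$. If $\alpha$ lies in one layer, each $(x,z)\in\alpha$ contributes its own element $z$ to $C(\alpha)-X$. If it meets two layers, then $|C(\alpha)-X|\ge6s-3s$. If $\beta$ lies in one layer, each $(x,u)\in\beta$ contributes its own element $u$ to $X-H(\beta)$. If it meets two layers, then $J\subseteq X-H(\beta)$. Thus $X$ is a base.

Take next $X=K_x\cup(S-u)\cup\{z\}$. If $a(x,u,z)=0$, it is dependent by (3.5). Let $a(x,u,z)=1$. If $\alpha$ or $\beta$ meets a layer $y\ne x$, then $K_y\subseteq C(\alpha)-X$ or $K_x\subseteq X-H(\beta)$, respectively, and its inequality in (3.10) holds.

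It remains to treat collections within layer $x$. Each $(x,z')\in\alpha$ contributes $z'$ to $C(\alpha)-X$, except that $(x,z)$ contributes $u$. Each $(x,u')\in\beta$ contributes $u'$ to $X-H(\beta)$, except that $(x,u)$ contributes $z$. So (3.10) holds, and (3.9) follows. ∎

An array can be made scattered while a third of its entries are left free.

**Lemma 4.** Let $n\ge2$, let $T,|S|,|Z|\le n$, and put $s=\lceil60\ln n\rceil$. The cells of $[T]\times S\times Z$ can be coloured $0,1,2$ so that:

⟨a⟩ at least a third of the cells have colour 0;

⟨b⟩ in both matrices of Definition 1, each colour occupies at least a sixth of every $s\times s$ submatrix.

*Proof:* Colour the cells independently and uniformly. By Hoeffding's inequality, a given colour fails in a given submatrix with probability at most $e^{-s^2/18}$. So ⟨b⟩ fails with probability at most

$$6n^{3s}e^{-s^2/18}\le6e^{-s^2/180}<1.$$

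Fix a colouring satisfying ⟨b⟩, and give the name 0 to its most frequent colour. ∎

From now on $s=\lceil60\ln n\rceil$. Given such a colouring, party $i$ ($i=1,2$) forms an array $a_i$ as follows. It writes 1 on colour $i$, writes 0 on colour $3-i$, and writes its own string on colour 0. Both arrays are scattered, and they have a common 1 exactly when the strings do. By (VI), deciding this takes $\Omega(T|S||Z|)$ bits.

## 4. A Weighted Graph which Leads the Algorithm through Given Bases

Let $N_1,N_2$ be matroids of rank $R$ on a set $E$, partitioned into $P$ and $Q$. Give each $e\in P$ a label $y(e)\in[T]$ and a sign, and put

$$P_x=\{e\text{ positive}\mid y(e)=x\}\cup\{e\text{ negative}\mid y(e)\ne x\}.$$

The graph has copies $e_1\in V_1$ and $e_2\in V_2$ of each $e\in E$. For $e\in Q$, join the two copies by an arc of weight 0. For $e\in P$ with label $y$, attach to each copy a path of new vertices, called its *tail*. Starting from the copy, the arcs of the tail have weights

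$$4y,\ 8y+4\quad\text{if }e\text{ is positive},\qquad 0,\ 4y,\ 8y+4\quad\text{if }e\text{ is negative}.\tag{4.1}$$

The vertices of a tail lie alternately on the two sides. Let $M_i$ be the direct sum of $N_i$ and the free matroid on the new vertices in $V_i$. Finally put

$$\lambda_x=8x+2,\qquad g_x(B)=\lambda_x|B|-w(B).\tag{4.2}$$

Note that $g_x(B)$ is always even.

**Lemma 5.** For each $x\in[T]$ there is an even integer $\theta_x$, depending on $N_1,N_2$ only through $R$, such that $g_x(B)\le\theta_x$ for every independent matching $B$. The matchings attaining equality correspond one to one to the sets $J\subseteq Q$ for which $P_x\cup J$ is a base of both $N_1$ and $N_2$. Such a matching covers precisely the copies of $P_x\cup J$ among the copies of $E$. It consists of the arcs of $J$ and a set of tail arcs depending only on $x$.

*Proof:* Write $\lambda=\lambda_x$, and call $\lambda-w(b)$ the profit of an arc $b$. Along a tail the profits are nonzero and strictly decreasing. The $j$-th arc of a matching in the tail has position at least $2j-1$, and at least $2j$ if the first arc is forbidden. Hence the unique best matching takes the profitable arcs in odd positions. The unique best matching without the first arc takes the profitable arcs in even positions.

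Denote these two total profits by $\varphi(e)+p(e)$ and $\varphi(e)$. For a positive element with label $y$,

$$p(e)=\min\{\max\{\lambda-4y,0\},\ 4y+4\}.$$

This exceeds $\lambda/2=4x+1$ if $y=x$, and is less than $\lambda/2$ otherwise. For a negative element, $p(e)$ is $\lambda$ minus the same expression. Therefore $p(e)>\lambda/2$ on $P_x$ and $p(e)<\lambda/2$ on $P-P_x$.

Let $X_i$ be the set of $e\in E$ such that $B$ covers $e_i$. Divide the profit of each arc of $Q$ equally between its ends. We obtain

$$g_x(B)\le2\sum_{e\in P}\varphi(e)+\sum_{i=1}^2\Big[\frac\lambda2|X_i|+\sum_{e\in X_i\cap P}\Big(p(e)-\frac\lambda2\Big)\Big].$$

Since $|X_i|\le R$, this is at most the even integer

$$\theta_x=2\sum_{e\in P}\varphi(e)+\lambda R+\sum_{e\in P_x}(2p(e)-\lambda).$$

Equality holds exactly when $|X_i|=R$ and $X_i\cap P=P_x$ for both $i$, and each tail carries the corresponding best matching. For $e\in P_x$ the best matching does use the first arc, because $p(e)>0$. As $X_1\cap Q=X_2\cap Q$, the lemma follows. ∎

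## 5. Lower Bound for the Auxiliary Graphs and for the Gap Problem

**Theorem 2.** Let $36\lceil60\ln n\rceil\le r\le n/2$. There is a disjoint union of paths with at most $n$ vertices and integer weights in $[0,r]$ on which the following hold, for general matroids of rank at most $r$.

⟨a⟩ As the matroids vary, the algorithm of [1] produces $2^{\Omega(nr^2/\log n)}$ different sequences of auxiliary graphs, however it breaks ties.

⟨b⟩ The gap problem requires $\Omega(nr^2/\log n)$ bits of communication. Hence it requires $\Omega(nr^2/\log n)$ independence queries, or $\Omega(nr^2/(\log n\log r))$ rank queries.

*Proof:* In §3 take

$$|S|=\lfloor r/4\rfloor,\qquad |Z|=\lfloor n/4\rfloor,\qquad T=\lfloor r/(36s)\rfloor,\tag{5.1}$$

so that $T|S||Z|=\Omega(nr^2/\log n)$. Let $N_i=N(a_i)$, with the arrays described after Lemma 4.

Apply §4 with $Q=S\cup Z$, making the elements of $K_y$ positive with label $y$. Thus $P_x=K_x$. Then raise the weight of each arc of $Z$ from 0 to 1.

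Apart from the copies of $Z$, there are $2|S|+18sT\le r$ vertices, and they span the matroids. So both ranks are at most $r$, and there are at most $n$ vertices in all. The weights are at most $8T+4\le r$.

With the new weights, $\lambda_x|B|-w(B)$ equals the even number $g_x(B)$ of §4 minus the number of arcs of $Z$ in $B$. Its maximum is $\theta_x$. By Lemma 5 and Theorem 1, the maximum is attained only by the matching $B_x$ corresponding to $J=S$. Consequently $B_x$ is the unique optimum of cardinality $k_x=|B_x|$. Neither $B_x$ nor $k_x$ depends on the arrays.

The algorithm must pass through $B_x$. By (3.9), its auxiliary graph at that stage contains the arc $(u_1,z_1)$ exactly when $a_1(x,u,z)=1$. This proves ⟨a⟩.

By parity, a matching attains the value $\theta_x-1$ exactly when $g_x(B)=\theta_x$ and it uses one arc of $Z$. By Lemma 5, it then corresponds to some $J=S-u+z$ and has cardinality $k_x$. Therefore

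$$\gamma_{k_x}=1\iff a_1(x,u,z)=a_2(x,u,z)=1\ \text{ for some }u,z.\tag{5.2}$$

The gaps thus reveal whether the two arrays have a common 1, which takes $\Omega(T|S||Z|)$ bits. An independence answer takes one bit and a rank answer $O(\log r)$ bits, and ⟨b⟩ follows. ∎

**Remark 1.** The bound in ⟨b⟩ holds already for the yes-or-no question whether one of $\gamma_{k_1},\dots,\gamma_{k_T}$ equals 1. It holds even when the optimal matchings of these cardinalities are supplied and are promised to be unique.

## 6. Lower Bounds for the Weight Problem

A circuit query can convey about $r$ bits. For example, $O(n)$ such queries determine a binary matroid completely. To bound the number of circuit queries, we shall construct matroids in which every answer is nearly predictable.

Let $a$ be a $[T]\times Z$ matrix of zeros and ones. Define a transversal matroid $N'(a)$ on $Z$ together with elements $c_y,c'_y,d_y$ ($y\in[T]$). The elements are to be matched into $T$ *common rows* and $T$ *test rows*, the latter indexed by $[T]$. Every element is adjacent to every common row. Among the test rows:

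- $c_y$ and $c'_y$, the "$c$-elements", are adjacent only to $y$;
- $d_y$ is adjacent to all except $y$;
- $z\in Z$ is adjacent to $y$ if and only if $a(y,z)=1$.

The $c$-elements form a base, so the rank is $R=2T$. Put

$$P_x=\{d_x\}\cup\{c_y,c'_y\mid y\ne x\}.$$

This set has $2T-1$ elements and can be matched onto all rows except test row $x$, to which it is not adjacent. Hence

$$P_x+z\text{ is a base}\iff a(x,z)=1.\tag{6.1}$$

**Lemma 6.** Fix a colouring from Lemma 4 with $|S|=1$, and let $a$ equal 1 on colour $i$. Every answer to a circuit query on $N'(a)$ can be sent in $O(\log n)$ bits to a receiver who knows the query and the colouring.

*Proof:* Only the case in which $X$ contains exactly one circuit $C$ needs attention. Then $|X|-\rho(X)=1$, so every subset $X'$ of $X$ has at least $|X'|-1$ neighbours.

Let $Y$ be the set of test rows not adjacent to $C$, and put $j=|Y|$. By (IV) and $|X|\le2T+1$,

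$$|C|=2T-j+1,\qquad |X-C|\le j.\tag{6.2}$$

We make three observations.

⟨1⟩ $C$ consists of all the elements of $X$ with no neighbour in $Y$. Indeed, a further such element would give $|C|+1$ elements with $|C|-1$ neighbours. So it suffices to send $Y$.

⟨2⟩ If $y\in Y$, then $X$ omits $c_y$ or $c'_y$. Otherwise, adding both to $C$ would give $|C|+2$ elements with $|C|$ neighbours.

⟨3⟩ If $j\ge2$, then $C$ contains no $d_y$ and at most $2T-2j$ of the $c$-elements. It therefore contains at least $j+1$ elements of $Z$, and $a$ has a $j\times(j+1)$ zero submatrix. By Lemma 4, we always have $j<s$.

We now find a set of at most $7s$ rows which contains $Y$ and is known to the receiver.

Suppose that $|X\cap Z|<6s$. If $Y\ne\emptyset$, then $C$ contains at most one $d_y$, and by (6.2) $X$ omits fewer than $7s$ of the $c$-elements. So if $X$ omits $7s$ or more of them, the empty set will do. Otherwise, by ⟨2⟩, take the indices of the omitted $c$-elements.

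Suppose that $|X\cap Z|\ge6s$. Take the rows having fewer than $s$ cells of colour $i$ in the columns $X\cap Z$. They include $Y$, because a row of $Y$ has at most $|X-C|<s$ neighbours in $X$. If there were $s$ such rows, colour $i$ would have density less than $1/6$ in these rows and columns. By averaging, the same would hold in some $s\times s$ submatrix, contrary to Lemma 4.

In both cases $7s$ bits identify $Y$. ∎

**Theorem 3.** Let $22\le r\le n/2$. Even for transversal matroids on a disjoint union of paths with integer weights in $[0,r]$, the weight problem requires:

⟨a⟩ $\Omega(nr/\log n)$ queries, if circuit, rank and independence queries are all allowed;

⟨b⟩ $\Omega(r)$ queries, if table queries are used.

*Proof:* Take $T=\lfloor r/22\rfloor$ and $N_i=N'(a_i)$. Apply §4 with $Q=Z$, making $d_y$ positive and $c_y,c'_y$ negative, all with label $y$. There are $22T\le r$ vertices apart from the copies of $Z$, and they span the matroids. By Lemma 5 and (6.1),

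$$\max_k(\lambda_xk-\mu_k)=\theta_x\iff a_1(x,z)=a_2(x,z)=1\ \text{ for some }z.\tag{6.3}$$

For ⟨a⟩, let $|Z|=\lfloor n/4\rfloor$ and form $a_1,a_2$ as described after Lemma 4. By (6.3), $\Omega(nr)$ bits must be exchanged. Each answer takes $O(\log n)$ bits, by Lemma 6 in the case of circuits. The free summands do not affect the circuits.

For ⟨b⟩, let $Z=\{z\}$ and let $a_1,a_2$ be arbitrary strings of $T$ bits. The count in ⟨3⟩ shows that every circuit has $j\le1$. Thus the dependent sets of $N_i$ with at most $2T$ elements are exactly the sets $P_x+z$ with $a_i(x,z)=0$. All larger sets are dependent.

A table query on $X$ is answered by the independence of sets that differ from $X$ in at most two elements. Two different sets $P_x+z$ differ in six elements. Hence the answer depends on at most one bit of $a_i$, whose position is determined by $X$. Each query can be simulated with one bit, whereas (6.3) and (VI) require $\Omega(T)$ bits. ∎

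## 7. Limits of the Construction

The logarithm in Theorem 2 arises because the bases $K_x\cup S$ are $3s$ exchanges apart. We first show that, along sequences of single exchanges, almost all of this loss is unavoidable.

Consider a sequence of at most $r+1$ subsets of an $n$-element set, all of the same cardinality at most $r$, each obtained from its predecessor by one exchange. Count the different sequences of tables that arise from matroids having all these sets as bases. Let $\sigma(n,r)$ be the logarithm of the largest possible count.

**Theorem 4.** For sufficiently large $n$ and $\log^3n\le r\le n/2$,

$$\sigma(n,r)=\Omega\Big(\frac{nr^2}{\log n}\Big),\qquad \sigma(n,r)=O\Big(\frac{nr^2(\log\log n)^2}{\log n}\Big).\tag{7.1}$$

*Proof:* For the lower bound, take the parameters (5.1) and add loops to reach $n$ elements. By Theorem 1, a fixed sequence of fewer than $3sT\le r$ exchanges of bases visits all the sets $K_x\cup S$. Different scattered arrays give different tables, and Lemma 4 supplies $2^{\Omega(nr^2/\log n)}$ such arrays.

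For the upper bound, put $L=\lfloor\log n/(8\log\log n)\rfloor$. Cut the sequence into $O(r/L)$ groups of at most $L$ consecutive bases. It suffices to describe the tables of one group in $O(nr\log L)$ bits.

⟨1: Reduction to flats⟩ Let $S$ be the intersection of the bases $I_j$ in the group, and $Z$ the complement of their union. There are at most $2L^2n=O(nr)$ entries outside $S\times Z$, and we record them directly. For each $(u,z)\in S\times Z$, record the first $j$, if any, with $D(u,z|I_j)=0$. This takes $O(nr\log L)$ bits.

Fix $j<l$. For $z\in Z$, let $C_j,C_l$ be the circuits in $I_j+z$ and $I_l+z$. Let $O_z$ be the union of all circuits in $(C_j\cup C_l)-z$. If $u\in S-C_j$, then (II) gives

$$u\in C_l\iff u\in O_z.$$

Thus the sets $O_z$, for all pairs $j<l$, determine the remaining entries.

By (III), the sets $\Phi_z=(I_j\cup I_l)-O_z$ are flats in the dual of the restriction to $I_j\cup I_l$. This dual has at most $2r$ elements and rank at most $L$. It remains to describe these flats, for the fixed pair $j<l$, in $O(nr/L^2)$ bits.

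⟨2: Description of the flats⟩ Draw $m=L^4$ points of the dual independently and uniformly. Let $\Phi'_z$ be the closure of the drawn points that lie in $\Phi_z$. Among any $m+1$ draws, at most $L$ lie in $\Phi_z$ without being spanned by the other draws in $\Phi_z$, since such draws are independent in the matroid. By symmetry, the expectation of $|\Phi_z-\Phi'_z|$ is at most $2rL/(m+1)$. Fix a sample for which

$$\sum_z|\Phi_z-\Phi'_z|\le2nr/L^3.$$

Each $\Phi'_z$ is spanned by at most $L$ drawn points, so there are at most $(m+1)^L\le L^{5L}\le n^{5/8}$ different ones. Listing them takes $O(rn^{5/8})$ bits, and naming one for each $z$ takes $O(n\log n)$ bits. The differences $\Phi_z-\Phi'_z$ occupy a fraction at most $L^{-3}$ of an $n\times2r$ array, and so take $O(nr\log L/L^3)$ bits. As $r\ge\log^3n$, each of these quantities is $O(nr/L^2)$. ∎

Finally we show that the communication bound of Theorem 2 cannot be obtained with matrices over a fixed field, even an infinite one.

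**Theorem 5.** Fix a field, and let $r\ge2$. Suppose that one party holds a matroid representable over this field, with at most $n$ elements and rank at most $r$. It can send the tables of $r+1$ adaptively chosen independent sets, one after another, in $O(nr\log r)$ bits altogether. In particular, if both matroids are so representable, the weight and gap problems can be solved with $O(nr\log r)$ bits of communication.

*Proof:* Pass to the algebraic closure of the field, and represent the matroid by a matrix with $r$ rows. Multiply it on the left by a generic nonsingular matrix. Then a set $X$ with $|X|\le r$ is independent exactly when its minor in the first $|X|$ rows is nonzero. A table is thus determined by the zero pattern of a known list of $m=n(r+1)$ polynomials of degree at most $r$, repetitions being allowed.

For a set $\Sigma$ of matrices, let $h_j(\Sigma)$ be the dimension of the space of functions on $\Sigma$ given by polynomials of degree at most $jr$. Let a polynomial $f$ of degree at most $r$ split $\Sigma$ into $\Sigma_0$, where it vanishes, and $\Sigma_1$, where it does not. Then

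$$h_j(\Sigma)\ge h_{j-1}(\Sigma_0)+h_{j-1}(\Sigma_1).\tag{7.2}$$

Indeed, restriction to $\Sigma_0$ has an image of dimension at least $h_{j-1}(\Sigma_0)$. Its kernel contains the products $fq$ with $\deg q\le(j-1)r$, which form a space of dimension $h_{j-1}(\Sigma_1)$.

Let $\Sigma$ be the set of matrices consistent with the patterns sent so far. Divide it into nonempty classes $\Sigma_\pi$ according to the next pattern $\pi$. Applying (7.2) for each of the $m$ polynomials gives

$$\sum_\pi h_{j-m}(\Sigma_\pi)\le h_j(\Sigma).$$

By Kraft's inequality, $\pi$ can be sent by a prefix code in $\lceil\log(h_j(\Sigma)/h_{j-m}(\Sigma_\pi))\rceil$ bits.

Start with all matrices and $j=m(r+1)$, and decrease $j$ by $m$ after each table. The logarithms telescope, and the final dimension is 1. The total length is therefore at most

$$r+1+\log\binom{nr(r+1)^2+nr}{nr}=O(nr\log r).$$

With these messages both parties can carry out the procedure of Lemma 1. ∎

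**Remark 2.** Lemma 1 matches Theorem 3⟨b⟩ within a constant factor. It matches Theorem 3⟨a⟩, and the bound on independence queries in Theorem 2, within a factor $O(\log n)$. We do not know whether these logarithms can be removed. Theorem 4 does not decide this, since one augmentation may perform many exchanges.
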